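# The noise level of a sparse oracle, minimax limits of robust inference without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the noise level $\sigma^*$, the root risk of the best predictor in a class of $s$-sparse vectors of $\mathbb R^d$, from $n$ observations of which $N$ are corrupted. Finocchio, Derumigny and Proksch obtained the rate $\mathfrak r=\sqrt{(s/n)\log(ed/s)}$ when the best linear predictor is itself sparse, and suggested that it may be minimax. We drop that assumption and determine how far the rate can be improved, for isotropic designs with bounded fourth moments and residuals with bounded kurtosis.

Let $K=N+\lceil\log(1/\delta)\rceil$, where $1-\delta\ge7/8$ is the confidence, and let $\tau\in[0,1]$ measure the misspecification. For $d\ge2s$ and $n\gtrsim s\log(ed/s)+K$, the relative error $\sqrt{K/n}+\tau\sqrt{h/n}+\mathfrak r^2$ is attainable. Here $h=s\log(ed/s)$ for an arbitrary closed class, $h=s$ for a union of coordinate subspaces, and $h=s/\log(e+s/K)$ for the class of all $s$-sparse vectors. We prove matching lower bounds, for the worst class of each kind, whenever $\mathfrak r^2$ is not the dominant term or $d\ge s^{2+\epsilon}$. The estimators are not computationally efficient.

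## 1 Introduction

We consider the prediction of a real response $Y$ from a vector $X\in\mathbb R^d$ by a linear function whose coefficients lie in a class $\mathcal F$. An *oracle* $\beta^*$ minimizes the mean squared error over $\mathcal F$. The root mean square $\sigma^*$ of its residual $\zeta=Y-X^\top\beta^*$ is the *noise level*. When $\mathcal F$ is the set $\mathcal F_s$ of all $s$-sparse vectors, $\sigma^*$ says how well $Y$ can be predicted with $s$ variables, whether or not a sparse model is true.

Our starting point is the work of Finocchio, Derumigny and Proksch [7], who extend the median-of-means (MOM) method of [10] to the joint estimation of the oracle and the noise level. Their Theorem 3.3 requires a convex class. Their Theorem 4.4 applies it to all linear functions, with an $s$-sparse oracle, so that $\mathbb E[\zeta X]=0$. It gives
$$|\widehat\sigma-\sigma^*|\lesssim\sigma_+\mathfrak r,\qquad \mathfrak r:=\sqrt{\frac sn\log\frac{ed}s},$$
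where $\sigma_+\ge\sigma^*$ is known. They suggest that this rate might be minimax.

With as many as $s\log(ed/s)$ outliers, an elementary two-point argument shows that it is. On clean Gaussian data from a sparse model it is not, since the scaled Lasso has error of order $n^{-1/2}+s\log(d)/n$ [17]. Neither fact says whether the complexity of a class can, by itself, force the rate $\mathfrak r$.

We show that it can, once convexity is given up. We then find the best possible improvement for the classes used in variable selection. The answer depends on a bound $\tau\in[0,1]$ on $|\mathbb E[\zeta X]|/\sigma^*$. The case $\tau=0$ is the sparse linear model, and $\tau=1$ is no restriction.

| Class | Term multiplying $\tau$ | Lower bound | Upper bound |
|---|---|---|---|
| Worst closed subset of $\mathcal F_s$ | $\sqrt{s\log(ed/s)/n}$ | Th. 3.1 | Th. 3.2 |
| Worst union of coordinate subspaces | $\sqrt{s/n}$ | Th. 3.1 | Th. 3.2 |
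| $\mathcal F_s$ | $\sqrt{s/(n\log(e+s/K))}$ | Th. 4.1 | Th. 4.2 |

*Table 1. The cost of misspecification under the conditions of Corollary 4.3. Every rate also contains the terms $\sqrt{K/n}$ and $\mathfrak r^2$.*

For example, take $\tau=1$, bounded $K$ and $n\gtrsim s\log^2(ed/s)\log(e+s)$. For some classes of sparse vectors, the rate of [7] is then exactly minimax, even with Gaussian design and no outliers. For $\mathcal F_s$ it can be improved by the factor $\sqrt{\log(ed/s)\log(e+s)}$, and by no more.

The closest earlier work that we know is by Carpentier and Verzelen [4]. In Gaussian regression they test whether the distance from the regression vector to $\mathcal F_s$ is zero, using moment matching and Fourier statistics. We estimate a quantity containing this squared distance at every scale, under fourth moments and corruption. Verzelen and Gassiat [18] treat the explained variance in well-specified models, which accounts for our term $\mathfrak r^2$. Depersin [5] obtains robust sparse regression from few moments, assuming $\mathbb E[\zeta X]=0$. Logarithmic gains for nonsmooth functionals of Gaussian means go back to [12, 2], and the cost of nonconvexity for prediction to [11]. We credit further tools where they are used.

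Section 2 sets up the problem and outlines the estimator. Section 3 treats general classes and Section 4 treats $\mathcal F_s$. Section 5 presents the two main devices behind the upper bounds. The remaining proofs are in the appendices.

## 2 Notation and framework

### 2.1 General notation

We write $|x|$ for the Euclidean norm and $x_A$ for $x$ with its coordinates outside $A$ set to zero. We put $|x|_{(s)}=\max_{|A|\le s}|x_A|$. For an integer $N\ge0$ and $\delta\in(0,1/8]$, let
$$K=N+\lceil\log(1/\delta)\rceil,\qquad \ell=\log(ed/s),\qquad L=\log(e+s/K).$$
Constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on the numbers $\theta_1,\kappa_+$ below. Throughout, we assume
$$d\ge2s,\qquad s\ell+K\le c_0n,\tag{2.1}$$
for a sufficiently small constant $c_0$. Ties are broken by fixed rules, and a procedure that cannot be carried out returns a default value. As in [7], we do not discuss measurability.

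### 2.2 Mathematical framework

Let $\mathcal F\subseteq\mathcal F_s$ be nonempty and closed. Put $R(b)=\mathbb E(Y-X^\top b)^2$ and $\beta=\mathbb E[XY]$. If $\mathbb E XX^\top=I$, then $R(b)=R(\beta)+|b-\beta|^2$. The oracles are therefore the points of $\mathcal F$ nearest to $\beta$, and
$$\sigma^{*2}=R(\beta)+\operatorname{dist}^2(\beta,\mathcal F).$$

**Definition 2.1 (Distributions).** Fix $\theta_1\ge2$ and $\kappa_+\ge10^3$. For $\tau\in[0,1]$, the class $\mathcal P(\mathcal F,\tau)$ consists of the laws of $(X,Y)$ such that:

1. $\mathbb E XX^\top=I$ and $\|X^\top v\|_{L^4}\le\theta_1|v|$ for all $v$;
2. $0<\sigma^*<\infty$ and, for some oracle, $\mathbb E\zeta^4\le\kappa_+\sigma^{*4}$;
3. $|\mathbb E[\zeta X]|=\operatorname{dist}(\beta,\mathcal F)\le\tau\sigma^*$.

Unlike [7, Definition 4.1], we do not require $\log d$ moments of the coordinates.

**Definition 2.2 (Contamination).** For an i.i.d. sample $\mathcal D$, let $\mathcal D(k)$ be the set of sequences that differ from $\mathcal D$ in at most $k$ positions. A statement about an estimator holds *at level $k$* if, with probability at least $1-e^{-k}$, it holds for every dataset in $\mathcal D(k)$.

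The minimax error $\mathcal R(\mathcal F,\tau)$ is the infimum of all $r$ for which some estimator satisfies
$$\inf_{P\in\mathcal P(\mathcal F,\tau)}P^{\otimes n}\Big(\sup_{\mathcal D'\in\mathcal D(N)}|\widehat\sigma(\mathcal D')-\sigma^*|\le r\sigma^*\Big)\ge1-\delta.$$

A bound at level $K$ implies the same bound on $\mathcal R$. Our lower bounds use only laws with $\sigma^*\in[1/2,2]$, so knowing an upper bound $\sigma_+$ would not help.

### 2.3 Construction of the estimator

The details are in Appendix B.

**STEP 1. Scale.** On the first half of the data, minimize a quantile of the absolute residuals. This gives a number $\bar\sigma\asymp\sigma^*$.

**STEP 2. Pilot.** On the same half, compute a MOM estimate $\gamma$ of $\beta$. Let $S$ index its $s$ largest coordinates in absolute value, and put $b=\gamma_S$. Then
$$\sigma^{*2}=R(b)-|\beta_S-b|^2-\Delta(\beta),\qquad \Delta(x):=|x_{S^c}|^2-\operatorname{dist}^2(x,\mathcal F).\tag{2.2}$$

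**STEP 3. Correction.** On the second half, estimate $R(b)-\Delta(\beta)$. The middle term of (2.2) is of second order and is ignored.

**STEP 4. Aggregation.** Repeat Step 3 for all pilots that could arise from changing few observations. Return the square root of the positive part of a weighted median of the results.

The estimator uses $\mathcal F,s,K,\theta_1,\kappa_+$. It uses neither $\tau$ nor a bound on $\sigma^*$.

## 3 Results for a general class $\mathcal F$

Call $\mathcal F$ a *coordinate class* if it is a union of coordinate subspaces of dimension at most $s$. Group, tree and graph sparsity give examples.

**Theorem 3.1 (Lower bounds).** Assume (2.1) and let $\tau\in[0,1]$.

1. Every class satisfies $\mathcal R(\mathcal F,\tau)\ge c\sqrt{K/n}$.
2. If $\tau^2\ge s\ell/n$, some finite class satisfies $\mathcal R(\mathcal F,\tau)\ge c\tau\mathfrak r$.
3. If $\tau^2\ge s/n$, some coordinate class satisfies $\mathcal R(\mathcal F,\tau)\ge c\tau\sqrt{s/n}$.

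These bounds hold already for standard Gaussian design.

The classes in parts 2 and 3 are random codes. The noise level depends, to first order, on whether a small component of $\beta$ points towards a codeword, and the data cannot reveal this. No outliers are used.

**Theorem 3.2 (Upper bounds).** Assume (2.1). For every class $\mathcal F$ there is an estimator such that, for all $\tau\in[0,1]$ and all laws in $\mathcal P(\mathcal F,\tau)$, at level $K$,
$$\frac{|\widehat\sigma-\sigma^*|}{\sigma^*}\le C\Big(\sqrt{\frac Kn}+\tau\sqrt{\frac hn}+\mathfrak r^2\Big)\tag{3.1}$$
with $h=s\ell$. For a coordinate class one can take $h=s$.

Thus, for coordinate classes, the dimension enters only through the second-order term.

## 4 The class of all sparse vectors

**Theorem 4.1 (Lower bound).** Assume (2.1) and $sL/n\le\tau^2\le1$. Then
$$\mathcal R(\mathcal F_s,\tau)\ge c\,\tau\sqrt{\frac{s}{n\log(e+s/K)}}.$$
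The bound holds even if $\beta$ is $2s$-sparse and only responses are corrupted. If $N\le\sqrt s\vee\log(1/\delta)$, it holds for standard Gaussian design.

**Theorem 4.2 (Upper bound).** For $\mathcal F=\mathcal F_s$, Theorem 3.2 holds with $h=s/L$.

Let $\mathcal R_1$ and $\mathcal R_2$ be the suprema of $\mathcal R(\mathcal F,\tau)$ over all classes and over coordinate classes. Let $\mathcal R_3=\mathcal R(\mathcal F_s,\tau)$, and put $(h_1,h_2,h_3)=(s\ell,\,s,\,s/L)$.

**Corollary 4.3.** Assume (2.1), and let $\tau\in[0,1]$ and $i\in\{1,2,3\}$. If $\mathfrak r^2\le\sqrt{K/n}\vee\tau\sqrt{h_i/n}$, then
$$\mathcal R_i\asymp\sqrt{K/n}+\tau\sqrt{h_i/n}+\mathfrak r^2.$$
The same holds for every $\tau$ if $d\ge s^{2+\epsilon}$, with constants that also depend on $\epsilon>0$.

For the budget $K\asymp s\ell$ of [7], all three rates equal $\mathfrak r$. The differences between the classes appear only for smaller budgets.

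**Remark 4.4.** We do not claim that the term $\mathfrak r^2$ is sharp when it dominates and $d<s^{2+\epsilon}$. Also, for $N>\sqrt s\vee\log(1/\delta)$, the design used in Theorem 4.1 need not satisfy the additional weak moment condition of [7].

## 5 From the pilot to a sum of order statistics

### 5.1 Sample splitting with adaptive outliers

An adversary can corrupt the first half of the data after seeing the second. The pilot is then not independent of the second half, and one cannot simply condition on it. The following lemma repairs this. Its weights come from the reduction of privacy to robustness in [1, 9], and its transfer of rare events follows [6].

**Lemma 5.1.** Let $k,\lambda\ge1$ and $k_1\ge4k$ be known, and take two independent samples. Suppose that:

- a countably valued statistic $\widehat\pi$ of the first sample lies in a set $\Pi$ at level $k_1$, where $|\Pi|\le e^{\lambda k_1/2}$;
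- for each $\pi\in\Pi$, a real statistic $T_\pi$ of the second sample lies in an interval $I$ at level $6\lambda k$.

The sets $\Pi$ and $I$ are nonrandom but may be unknown. Then a statistic built from $\widehat\pi$ and $(T_\pi)$ lies in $I$ at level $k$.

*Proof.* Let $d(\pi)$ be the least number of changes to the clean first sample that make $\widehat\pi=\pi$. Define $d'(\pi)$ in the same way from the observed first sample. Return a median of the observed values $T_\pi$ with weights
$$w'(\pi)=e^{-\lambda d'(\pi)}\mathbf 1\{d'(\pi)\le k_1-k\}.$$
Put $w(\pi)=e^{-\lambda d(\pi)}\mathbf 1\{\pi\in\Pi\}$, and let $W,W'$ be the total weights.

On the event of the first hypothesis, $w'$ is supported in $\Pi$. Since $d$ and $d'$ differ by at most $k$ and $W'\ge1$,
$$w'\le e^{\lambda k}w,\qquad W\le e^{\lambda k}W'+|\Pi|e^{-\lambda(k_1-2k)}\le2e^{\lambda k}W'.$$
Hence $w'/W'\le2e^{2\lambda k}w/W$ for every corruption.

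Let $B$ consist of the $\pi\in\Pi$ for which at most $k$ changes to the clean second sample give $T_\pi\notin I$. By independence, $w(B)/W$ has conditional expectation at most $e^{-6\lambda k}$. It is therefore below $e^{-2\lambda k}/4$, except with probability $4e^{-4k}$. In that case $w'(B)/W'<1/2$, so the median lies in $I$. The total failure probability is at most $5e^{-4k}\le e^{-k}$. ∎

### 5.2 The sum of the largest coordinates

For $\mathcal F_s$, the quantity $\Delta(\beta)$ is the best gain from exchanging variables in $S$ for variables outside it. Only coefficients near the smallest selected magnitude $t$ matter. Up to pilot errors, at most $q\lesssim(\tau\sigma^*/t)^2$ of them lie outside $S$, however large $d$ is. Linearizing the squares around $t$ leads to the following problem.

For $x\in\mathbb R^m$ with $m=s+q$ and $s,q\ge1$, let $F(x)$ be the sum of the $s$ largest coordinates.

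**Proposition 5.2.** Consider $n$ i.i.d. vectors with mean $x\in\mathbb R^m$ and covariance at most $I$. If $k\ge1$ and $m+k\le cn$, then $F(x)-\sum_{j\le s}x_j$ can be estimated at level $k$ with error at most
$$C\sqrt{\frac{sq}n}\Big(\frac1{\sqrt{\log(e+m/k)}}+\sqrt{\frac km}\Big).$$

The proof, in Appendix C, estimates the characteristic function of the coordinates of $x$. In Gaussian models one divides by the characteristic function of the noise [12, 4], which is unknown here. We use instead a product $\prod_{l\le M}(1+\mathrm iuV^l/M)$ of factors built from independent sample means. Its expectation does not depend on the noise distribution.

## Appendix A. Proofs of the lower bounds

**Lemma A.1.** Let $P,P'$ be random elements of $\mathcal P(\mathcal F,\tau)$ with noise levels $\sigma,\sigma'\le2$. On a common space, let $\mathcal D\sim P^{\otimes n}$ given $P$, and $\mathcal D'\sim P'^{\otimes n}$ given $P'$. If
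$$\mathbb P\big(\mathcal D'\in\mathcal D(N),\ |\sigma^2-\sigma'^2|\ge g\big)>2\delta,$$
then $\mathcal R(\mathcal F,\tau)\ge g/16$.

*Proof.* For an estimator with error $r$, this event and both guarantees hold together with positive probability. Applying both guarantees to $\mathcal D'$ gives $|\sigma-\sigma'|\le r(\sigma+\sigma')$, so $g\le16r$. ∎

### A.1 Proof of Theorem 3.1

**Part 1.** Fix $\beta\in\mathcal F$, standard Gaussian design and independent noise $\zeta\sim\mathcal N(0,1)$. Put $p=(N\vee\log(1/\delta))/(4n)$. For the second law, multiply each noise variable by $p^{-1/4}$, independently with probability $p$. The variance becomes $1+\sqrt p-p$, and the fourth moment is at most $6$.

If $N\ge\log(1/\delta)$, at most $N$ responses change with probability at least $3/4$. Otherwise, none changes with probability $(1-p)^n\ge\sqrt\delta>2\delta$. Apply Lemma A.1.

**Parts 2 and 3.** Put $h=s\ell$ and $h=s$, respectively. By part 1, we may assume that $h$ exceeds a large constant.

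In part 2, let $\nu$ be uniform on the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. In part 3, let $\nu$ be the law of $(e,-e,0)/\sqrt{2s}$, with $e$ uniform on $\{\pm1\}^s$. For independent $u,u'\sim\nu$,
$$\mathbb P(\langle u,u'\rangle>1/2)\le e^{-h/32}.$$
Indeed, Hoeffding's inequality gives $e^{-s/8}$ in both cases. In part 2 the supports must also share more than $s/2$ points, which has probability at most $2^s(s/d)^{s/2}$. Use the latter bound when $d\ge16s$.

Consider $Y=X^\top(\beta_0+ru)+\xi$, with independent standard Gaussian $X,\xi$, a fixed $\beta_0$, and $r^2=h/(256n)$. The likelihood ratio $\Lambda_u$ of $n$ observations against the parameter $\beta_0$ satisfies
$$\mathbb E_0\Lambda_u^2=(1-2r^2)^{-n/2}\le e^{h/128}.$$

We use the soft covering argument of [8]. Draw $u_1,\dots,u_M$ independently from $\nu$, where $M=\lfloor e^{h/64}\rfloor$. By Cauchy–Schwarz, the expected total variation distance between the mixture over these codewords and the mixture over $\nu$ is at most $(e^{h/128}/M)^{1/2}$. The expected $\nu$-measure of $\{u:\max_i\langle u,u_i\rangle>1/2\}$ is at most $Me^{-h/32}$.

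Fix a code for which these two quantities sum to less than $1/2$. We can then couple the two mixtures so that, with probability above $1/2$, the datasets coincide and $\max_i\langle u,u_i\rangle$ equals $1$ under the first and is at most $1/2$ under the second.

In part 2, take $\beta_0=0$ and $\mathcal F=\{\tau u_i/2:i\le M\}$. Then
$$\operatorname{dist}^2(\beta,\mathcal F)=\tau^2/4+r^2-\tau r\max_i\langle u,u_i\rangle.$$
In part 3, let $\beta_0$ have its first $2s$ entries equal to $\tau/(2\sqrt{2s})$ and the others zero. Let $\mathcal F$ be the union of the subspaces supported on $\{j:u_{ij}>0\}$, $i\le M$. Expanding the squares gives exactly half of the displayed expression.

In both cases $r\le\tau/2$, so the distance is at most $\tau$. The residual is Gaussian and $\sigma^{*2}=1+\operatorname{dist}^2(\beta,\mathcal F)$. Lemma A.1 applies with $g=\tau r/4$. ∎

### A.2 Proof of Theorem 4.1

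By part 1 of Theorem 3.1, we may assume $\tau^2s/L\ge C_1K$ for a large constant $C_1$. In particular $s/K\ge C_1$. Let $k$ be the smallest even integer with $k\ge8\log_2(s/K)$, so that $k\asymp L$. Put $B=\sqrt k/4$.

**Priors.** By [2, Lemma 1] and Bernstein's bound for the polynomial approximation of $|x|$, there are laws $\nu_0,\nu_1$ on $[-B,B]$ with the same first $k$ moments and
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge cB/k.$$
Expanding their convolutions with $\mathcal N(0,1)$ in Hermite polynomials bounds the total variation distance between the convolutions by
$$\Big(\sum_{j>k}B^{2j}/j!\Big)^{1/2}\le2^{-k}.$$
Take $\vartheta\sim\nu_0^{\otimes s}$ and $Z\sim\mathcal N(\vartheta,I_s)$, and define $(\vartheta',Z')$ from $\nu_1$ in the same way. Couple them, independently across coordinates, so that $\mathbb P(Z_j\ne Z_j')\le2^{-k}$. By Cauchy–Schwarz,
$$\mathbb E|Z-Z'|^2\le Csk2^{-k/2}.\tag{A.1}$$

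**The model.** Put $a=\tau/\sqrt s$ and $\lambda=c_2/\sqrt n$, with $c_2$ small. Define
$$\beta_0=(a\mathbf 1_s,a\mathbf 1_s,0),\qquad v=\lambda(\vartheta,-\vartheta,0).$$
Let $p$ be either $1$ or $sL/n$. We may assume $\lambda B\le\sqrt{L/(2n)}$, so that $\lambda B\le a$ and $|v|^2\le p$.

Take independent $G\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,1)$ and $\iota\sim\operatorname{Bernoulli}(p)$. Let $w=p^{-1/4}$ if $\iota=1$, and $w=(1+\sqrt p)^{-1/2}$ otherwise. Set
$$X=wG,\qquad Y=X^\top\beta_0+w\big(\xi+\iota p^{-1/2}G^\top v\big).$$
Since $\mathbb Ew^2=1$ and $\mathbb Ew^4\le2$, the design satisfies Definition 2.1. Direct computation gives $\beta=\beta_0+v$ and $R(\beta)=1+(p^{-1/2}-1)|v|^2$.

The oracle keeps the larger coefficient of each pair $a\pm\lambda\vartheta_j$. Hence $\operatorname{dist}^2(\beta,\mathcal F_s)=\sum_j(a-\lambda|\vartheta_j|)^2\le\tau^2$, and
$$\sigma^{*2}=1+\tau^2-\sum_j\psi(\vartheta_j)\in[1,3],\qquad\psi(x)=2a\lambda|x|-(2p^{-1/2}-1)\lambda^2x^2.$$
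Also $|\beta_0-\beta^*|^2\le2$, so $\|\zeta\|_{L^4}\le6^{1/4}(\sqrt2+1)+3^{1/4}$ and $\mathbb E\zeta^4<10^3$. The law belongs to $\mathcal P(\mathcal F_s,\tau)$.

The second moments of the priors agree. The two prior means of $\sigma^{*2}$ therefore differ by at least $2g$, where
$$g=csa\lambda B/k\asymp\tau\sqrt{s/(nL)}.$$
On $[-B,B]$ we have $|\psi|\le4a\lambda B$ if $p=1$, and $|\psi|\le4a\lambda B/\tau$ otherwise. By Hoeffding's inequality, the two values of $\sigma^{*2}$ differ by at least $g$, except with probability
$$4e^{-cs/k^2}\ \text{ if }p=1,\qquad4e^{-c\tau^2s/k^2}\ \text{ otherwise}.\tag{A.2}$$

**Coupling the datasets.** Adaptive adversaries are known to exploit such couplings in Gaussian mean testing [14, 3]. We construct ours directly.

Use the same design and the same indicators $\iota$ in both datasets, and the same responses where $\iota=0$. On the remaining $n_1$ rows, the vector of values $(Y-X^\top\beta_0)/w$ has law $\mathcal N(\mathsf A\vartheta,I)$. Here $\mathsf A$ is $\lambda\sqrt{2/p}$ times an $n_1\times s$ standard Gaussian matrix. Since $np\ge s$,
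$$\mathbb E\|\mathsf A\|\le\lambda\sqrt{2/p}\,(\sqrt{np}+\sqrt s)\le2\sqrt2\,c_2.$$
The event $E=\{\|\mathsf A\|^2\le1/2\}$ thus has probability at least $0.9$. It is independent of $(\vartheta,Z,\vartheta',Z')$.

On $E$, generate this vector as
$$\mathsf AZ+\xi^{(1)}+\xi^{(2)},\qquad\xi^{(1)}\sim\mathcal N(0,I/2-\mathsf A\mathsf A^\top),\quad\xi^{(2)}\sim\mathcal N(0,I/2),$$
with conditionally independent terms, and do likewise with $Z'$. Share $\xi^{(1)}$, and use the terms $\xi^{(2)}$ to couple the two vectors maximally in each coordinate. Row $i$ then differs with conditional probability at most $|(\mathsf A(Z-Z'))_i|$.

Consequently, on $E$ the datasets coincide if $Z=Z'$. By (A.1), the expected number of differing rows, counted on $E$, is at most
$$C\sqrt{np}\,\sqrt{sk}\,2^{-k/4}.\tag{A.3}$$

**Conclusion.** Suppose first that $N\le\sqrt s\vee\log(1/\delta)$, and take $p=1$. Then $K^2/s\le9\log(1/\delta)$, and
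$$s2^{-k}\le(K/s)^6K^2/s\le\tfrac14\log(1/\delta).$$
So $\mathbb P(Z=Z')\ge\sqrt\delta$. For large $C_1$, the probability (A.2) is at most $\delta/2$. Lemma A.1 applies because $0.9\sqrt\delta-\delta/2>2\delta$.

Otherwise, take $p=sL/n$. Now $\sqrt s\le K\le3N$. For large $C_1$, the bound (A.3) is at most $CLK^2/s\le N/10$. The probability (A.2) is at most $0.1$, since $\tau^2s/k^2\gtrsim C_1\sqrt s/L\gtrsim C_1$. The event in Lemma A.1 has probability at least $0.7$. ∎

### A.3 Proof of Corollary 4.3

If the restriction on $\tau$ in the relevant lower bound fails, then $\tau\sqrt{h_i/n}<\mathfrak r^2$. The first assertion therefore follows from the four theorems.

For the second, it suffices to prove $\mathcal R(\mathcal F_s,0)\gtrsim_\epsilon\mathfrak r^2$. We recall the standard argument (see [18]). Take Gaussian design, $\beta=a\mathbf 1_A$ for a uniformly chosen $s$-set $A$, and Gaussian noise of variance $1-sa^2$, where $2na^2=\log(1+d/(4s^2))$. Compare this mixture with $\beta=0$ and variance $1$. For an independent copy $A'$,
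$$1+\chi^2=\mathbb E(1-a^2|A\cap A'|)^{-n}\le\exp\Big(\frac{s^2}d(e^{2na^2}-1)\Big)=e^{1/4}.$$
Lemma A.1 applies with $g=sa^2$, and $sa^2\gtrsim_\epsilon\mathfrak r^2$ when $d\ge s^{2+\epsilon}$. ∎

## Appendix B. Proofs of Theorems 3.2 and 4.2

Put $\omega=\operatorname{dist}(\beta,\mathcal F)$ and $K_0=s\ell+K$. We use the following fact. If $|x-\beta|_{(s)}\le r$ and $g$ is nearest to $x$ in a closed set $\mathcal G\subseteq\mathcal F_s$, then
$$|\beta-g|\le\operatorname{dist}(\beta,\mathcal G)+3r.\tag{B.1}$$
To see this, let $g^*\in\mathcal G$ be nearest to $\beta$, and let $A$ be the union of the two supports. From $|x_A-g|\le|x_A-g^*|$ we get $|\beta_A-g|\le|\beta_A-g^*|+2\sqrt2r$, which implies (B.1).

### B.1 The pilot

For $g\in\mathcal F$ we have $|g-\beta^*|\le2\sqrt{R(g)}$, so $\|Y-X^\top g\|_{L^4}\le C\sqrt{R(g)}$. By the Paley–Zygmund and Markov inequalities, there is a constant $p_0>0$ such that
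$$\mathbb P\big(|Y-X^\top g|\ge\sqrt{R(g)}/2\big)\ge4p_0,\qquad\mathbb P\big(|Y-X^\top g|\ge\sqrt{R(g)/p_0}\big)\le p_0.$$
The sets $\{(x,y):|y-x^\top g|\ge t\}$, for $g\in\mathcal F_s$ and $t\ge0$, have VC dimension at most $Cs\ell$ (compare [5]). At level $cn$, all their observed frequencies are thus within $p_0$ of their probabilities. The $\lceil3p_0n'\rceil$-th largest absolute residual $Q(g)$ among the first $n'=\lfloor n/2\rfloor$ observations then satisfies $Q(g)\asymp\sqrt{R(g)}$, uniformly on $\mathcal F$.

Let $\bar\sigma$ be the least integer power of two that is at least $\inf_{\mathcal F}Q$. Choose $g\in\mathcal F$ with $Q(g)\le2\bar\sigma$, and round it to $b_0\in(\bar\sigma/\sqrt s)\mathbb Z^d$. Then $\bar\sigma\asymp\sigma^*$, $b_0\in\mathcal F_s$ and $|b_0-\beta^*|\le C\sigma^*$. At most $e^{Cs\ell}$ pairs $(\bar\sigma,b_0)$ have these properties.

For any fixed $g$ with $|g-\beta^*|\le C\sigma^*$, the vector
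$$Z^g=g+X(Y-X^\top g)$$
has mean $\beta$ and, by Cauchy–Schwarz, covariance at most $C\sigma^{*2}I$. Apply Lemma D.1 to $Z^{b_0}$, with a union bound over the possible pairs. At level $4K_0$, it gives an estimate within $\rho/2$ of $\beta$ in $|\cdot|_{(s)}$, where $\rho=C\bar\sigma\sqrt{K_0/n}\le\sigma^*$. Rounding to $(\rho/\sqrt s)\mathbb Z^d$ gives a vector $\gamma$ with
$$|\gamma-\beta|_{(s)}\le\rho.\tag{B.2}$$

Define $S$ and $b$ as in Step 2, and put
$$t=\min_{j\in S}|b_j|,\qquad q_0=\#\{j\notin S:|\gamma_j|\ge t/4\}.$$
The pilot is $(\bar\sigma,S,b,q_0)$. The scales $\bar\sigma\asymp\sigma^*$ and the grid vectors satisfying (B.2) produce at most $e^{Cs\ell}$ pilots. By Lemma 5.1 with constant $\lambda$, it suffices to treat one fixed such pilot, using the second half of the data, at level $CK$. For the analysis, fix a $\gamma$ that produces it.

By (B.1), $|\beta_{S^c}|\le|\beta-b|\le\omega+3\rho$. Rescale by a constant multiple of $\bar\sigma$, so that $\operatorname{Cov}(Z^b)\preceq I$ and $\sigma^*\asymp1$. Lemma D.1 estimates $R(b)$ within $C\sqrt{K/n}$. Moreover $|\beta_S-b|^2\le\rho^2\lesssim\mathfrak r^2+\sqrt{K/n}$. By (2.2), it remains to estimate $\Delta(\beta)$ from copies of $Z^b$, at level $CK$, with error
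$$C\big[(\omega+\rho)\sqrt{(h+K)/n}+\rho^2\big].\tag{B.3}$$
Since $\omega\lesssim\tau$ and $h\le s\ell$, this gives (3.1). Below, $r\ge\rho$ denotes a sufficiently large constant multiple of $\rho$.

### B.2 Arbitrary classes

Lemma D.1 gives $x$ with $|x-\beta|_{(s)}\le r$. We estimate $\Delta(\beta)$ by
$$\Delta(x)=\max_{g\in\mathcal F}\big(|x_{A\setminus S}|^2-|x_A-g|^2\big),\qquad A=S\cup\operatorname{supp}(g).$$
It suffices to bound the change in this expression at the maximizers for $x$ and for $\beta$. By (B.1), both norms are then at most $\omega+3r$ when evaluated at $\beta$. Each changes by at most $\sqrt2r$. This proves (B.3) with $h=s\ell$.

### B.3 Coordinate classes

For $0\le i\le\lceil\log_2(d/s)\rceil$, let $I_i(x)$ consist of $S$ and the indices of the $2^is\wedge(d-s)$ largest $|x_j|$ outside $S$. Put $k_i=C((i+1)s+K)$ and $r_i=C\sqrt{k_i/n}$. With the notation of Appendix D, choose any $x$ satisfying
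$$|\operatorname{MOM}_{k_i}(v)-\langle v,x\rangle|\le r_i\qquad\text{for all $i$ and all }v\in\mathcal V(I_i(x)).$$
The sets $I_i(\beta)$ are nonrandom. By Lemma D.1 and a union bound, $\beta$ satisfies these constraints at level $CK$.

Put $e=x-\beta$ and $E_i=I_i(x)\cap I_i(\beta)$. The shared constraints give $|e_{E_i}|_{(s)}\le4r_i$. The last index gives $|e|_{(s)}\le r$. For $j\notin E_{i-1}$,
$$|\beta_j|\le\frac{|\beta_{S^c}|}{\sqrt{2^{i-1}s}}+\frac r{\sqrt s}+|e_j|.$$
This is immediate if $j\notin I_{i-1}(\beta)$. If $j\notin I_{i-1}(x)$, use $|x_{S^c}|_{(2^{i-1}s)}\le|\beta_{S^c}|+2^{(i-1)/2}r$.

Split a set $A$ with $|A|\le s$ according to the first $E_i$ that contains each index. This gives
$$\sum_{j\in A\setminus S}|e_j\beta_j|\le4|\beta_{S^c}|\Big(r_0+\sum_{i\ge1}2^{-(i-1)/2}r_i\Big)+2r^2\lesssim(\omega+\rho)r_0+\rho^2.$$
Also $\sum_{j\in S\setminus A}|e_j\beta_j|\le4r_0|\beta_{A^c}|$.

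Now $\Delta(x)$ is the maximum of $|x_{A\setminus S}|^2-|x_{S\setminus A}|^2$ over the allowed supports $A$. Replacing $x$ by $\beta$ changes this expression by at most $2\sum_{j\in A\triangle S}|e_j\beta_j|+2r^2$. For both maximizers, (B.1) gives $|\beta_{A^c}|\le\omega+3r$. Hence $\Delta(x)$ satisfies (B.3) with $h=s$. ∎

### B.4 The class $\mathcal F_s$

**Linearization.** A *matching* is a set of disjoint pairs $(j,i)$ with $j\notin S$ and $i\in S$. With maxima over matchings,
$$\Delta(\beta)=\max\sum(\beta_j^2-\beta_i^2),\qquad G:=\max\sum(|\beta_j|-|\beta_i|).$$
Put $e=\gamma-\beta$. Only pairs with $|\beta_j|\ge|\beta_i|$ matter, and they satisfy
$$t-|e_i|\le|\beta_i|\le|\beta_j|\le t+|e_j|.\tag{B.4}$$
For such a pair, $|\beta_j^2-\beta_i^2-2t(|\beta_j|-|\beta_i|)|\le4(e_i^2+e_j^2)$. Therefore
$$|\Delta(\beta)-2tG|\le8\rho^2,\qquad0\le G\le2\sqrt s\rho.$$
Fix a large constant $C_2>8$. If $t\le C_2r/\sqrt s$, the estimate $0$ satisfies (B.3). Assume the contrary.

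**Selection.** A vector with $|\cdot|_{(s)}$-norm at most $r$ now has at most $\nu=\lfloor64r^2/t^2\rfloor$ coordinates of magnitude at least $t/8$. Put $q=(q_0+2\nu)\wedge(d-s)$ and $m=s+q$. Since $q_0\le\nu+64|\beta_{S^c}|^2/t^2$,
$$t\sqrt q\le C(\omega+r).\tag{B.5}$$

On half of the remaining data, compute $\gamma'=\beta+e'$ with $|e'|_{(s)}\le r$, at level $CK_0$. Let $J$ consist of $S$ and the indices of the $q$ largest $|\gamma_j'|$ outside $S$. By the choice of $q$, it contains every $j$ with $|\gamma_j'|\ge t/2$. For $j\in J$, let $\epsilon_j\in\{\pm1\}$ be the sign of $\gamma_j'$. Define
$$G_J=\max\sum(\epsilon_j\beta_j-\epsilon_i\beta_i),$$
where the maximum is over matchings within $J$. We claim that
$$|G-G_J|\le8r^2/t.\tag{B.6}$$

If $i\in S$ has the wrong sign, then $|\beta_i|\le|e_i'|$ and $t\le|e_i|+|e_i'|$. Its effect on $G_J$ is at most $2|\beta_i|\le2(|e_i|+|e_i'|)^2/t$. Summing gives $G_J\le G+8r^2/t$.

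Conversely, take an optimal matching for $G$, and discard the pairs in which $j$ is outside $J$ or has the wrong sign. For these pairs $|\beta_j|\le t/2+|e_j'|$, so (B.4) gives $t/2\le|e_i|+|e_j'|$. Each contributes at most
$$|e_i|+|e_j|\le2(|e_i|+|e_j|)(|e_i|+|e_j'|)/t.$$
By Cauchy–Schwarz their total is at most $8r^2/t$, which proves (B.6).

**Estimation.** If $q=0$, then $G_J=0$ and we are done. Otherwise there are at most $e^{Cm\ell}$ pairs $(J,\epsilon)$. Apply Lemma 5.1 with $\lambda=Cm/s$ to those satisfying (B.6). It remains to estimate $G_J$ for a fixed pair, at level $k=CKm/s$.

By (B.5) and the lower bound on $t$, we have $m/s\le1+Cn/(C_2^2K_0)$. Thus $m+k\le cn$ if $C_2$ is large and $c_0$ is small. Proposition 5.2, applied to $(\epsilon_jZ^b_j)_{j\in J}$ with the indices of $S$ listed first, estimates $G_J$ within
$$C\sqrt q\Big(\sqrt{\frac s{nL}}+\sqrt{\frac Kn}\Big).$$
Multiply by $2t$ and use (B.5) and (B.6). This gives (B.3) with $h=s/L$. ∎

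## Appendix C. Proof of Proposition 5.2

For $y\in\mathbb R^m$, put $\varphi_y(u)=m^{-1}\sum_je^{\mathrm iuy_j}$. In the next two lemmas, $k\ge1$ and
$$\eta=3\sqrt{k/m}\le e^{-256},\qquad U^2=\frac{\log(1/\eta)}{256},\qquad\varepsilon=\eta^{1/64}.$$

**Lemma C.1.** Let $W_1,\dots,W_m$ be i.i.d. in $\mathbb R^m$ with $\mathbb EWW^\top\preceq I$. Put $\vartheta=\sqrt m\,\mathbb EW$ and $y=w+\vartheta$, where $w$ is known. There is an estimator with $\int_0^U|\widehat\varphi-\varphi_y|\le C\varepsilon$ at level $k$.

*Proof.* Replace by zero every vector of norm above $B=\sqrt m\,\eta^{-1/8}$. This changes $\mathbb EW$ by at most $\sqrt m/B$, and hence $\varphi_y(u)$ by at most $u\eta^{1/8}$. We may therefore assume $|W|\le B$. Note that $|\vartheta|^2\le m$.

Form $M=\lceil\eta^{-1/16}\rceil\le m$ groups of size $\lfloor m/M\rfloor$. Let $V^l$ be $\sqrt m$ times the mean of group $l$. These vectors are independent, with mean $\vartheta$ and covariance at most $2MI$. Define
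$$P_j(u)=\prod_{l=1}^M\Big(1+\frac{\mathrm iuV_j^l}M\Big),\qquad\Phi(u)=\frac1m\sum_je^{\mathrm iuw_j}[P_j(u)],$$
where $[\cdot]$ is the projection onto the complex disc of radius $\sqrt M$.

*Accuracy on clean data.* At most $m/M$ indices have $\vartheta_j^2>M$. They contribute at most $2/\sqrt M$ to $|\Phi-\varphi_y|$. For the other indices, $\mathbb E|P_j|^2\le e^{3u^2}$. Thus $\mathbb E|P_j-[P_j]|\le e^{3u^2}/\sqrt M$, and
$$|\mathbb EP_j-e^{\mathrm iu\vartheta_j}|=\big|(1+\mathrm iu\vartheta_j/M)^M-e^{\mathrm iu\vartheta_j}\big|\le\frac{u^2\vartheta_j^2}{2M}e^{u^2/2}.$$
The sum $m^{-1}\sum e^{\mathrm iuw_j}P_j$ over these indices is affine in each $V^l$. The Efron–Stein inequality bounds its variance by
$$M\cdot\frac{u^2}{m^2M^2}\cdot2M\cdot me^{3u^2}=\frac{2u^2e^{3u^2}}m.$$
Altogether $\mathbb E|\Phi(u)-\varphi_y(u)|\le Ce^{3u^2}/\sqrt M$, and
$$\mathbb E\int_0^U|\Phi-\varphi_y|\le Ce^{4U^2}\eta^{1/32}=C\varepsilon.\tag{C.1}$$

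*Effect of changes.* Call a sequence *stable* if it satisfies the conclusion of Lemma D.2. For two stable sequences that differ in at most $2\eta m$ positions, each $V^l$ differs by at most $C\sqrt m\,M\eta^{1/8}$.

The map $z\mapsto[e^z]$ is $\sqrt M$-Lipschitz, and $|\partial\log P_j/\partial V_j^l|\le u/M$. The two values of $\Phi(u)$ therefore differ by at most $CuM^{3/2}\eta^{1/8}\le Cu\eta^{1/32}$. The integral of this bound over $[0,U]$ is at most $C\varepsilon$.

*The estimator.* Let $\widehat\varphi$ be $\Phi$ evaluated at a stable sequence nearest to the observed one in Hamming distance. Let $\mathcal G$ be the set of stable sequences with $\int_0^U|\Phi-\varphi_y|\le C\varepsilon$. By (C.1) and Lemma D.2, it has probability at least $1/2$.

By the bounded differences inequality, the clean sequence is within distance $2\sqrt{mk}$ of $\mathcal G$ with probability at least $1-e^{-k}$. Every $k$-corruption is then within $\eta m$ of $\mathcal G$, and the chosen stable sequence is within $2\eta m$. The bound on the effect of changes completes the proof. ∎

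**Lemma C.2.** Let $A\ge1$, $|y|,|y'|\le2A\sqrt m$ and $\int_0^U|\varphi_y-\varphi_{y'}|\le C\varepsilon$. Then
$$|F(y)-F(y')|\lesssim\sqrt{sq}/U+mA^2\varepsilon^{1/3}.$$

*Proof.* Take a symmetric variable $\xi$ with variance $v^2\le C/U^2$ whose characteristic function $\chi$ vanishes outside $[-U,U]$. A rescaling of the density proportional to $(\sin x/x)^4$ provides one. We have
$$F(y)=\min_t\Big\{st+\sum_j(y_j-t)_+\Big\}.$$
Define $F_\xi$ by the same formula with $\mathbb E(y_j+\xi-t)_+$. Jensen's inequality and the subadditivity of the positive part give
$$0\le F_\xi-F\le\inf_t\Big\{st+\frac m2\big(\sqrt{v^2+t^2}-t\big)\Big\}=v\sqrt{sq}.$$

Put $D=\varphi_y-\varphi_{y'}$, $\mu=m^{-1}\sum_j(y_j-y_j')$ and $u_0=\varepsilon^{1/3}$. Then $|D(u)-\mathrm iu\mu|\le4A^2u^2$. Integrating over $[0,u_0]$ yields $|\mu|\le CA^2u_0$.

The identity $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$ gives
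$$\frac{|F_\xi(y)-F_\xi(y')|}m\le\frac{|\mu|}2+\sup_t\Big|\int_0^U\chi(u)\operatorname{Re}\big(e^{-\mathrm iut}D(u)\big)\frac{du}{u^2}\Big|.$$
The part of the integral over $[u_0,U]$ is at most $C\varepsilon/u_0^2=Cu_0$. The rest is at most
$$4A^2u_0+|\mu|\Big|\int_0^{u_0}\chi(u)\frac{\sin ut}u\,du\Big|.$$
The last integral is bounded uniformly in $t$, because the sine integral is bounded and $|\chi(u)-1|\le Cu^2$. ∎

*Proof of Proposition 5.2.* Put $a=s\wedge q$, so that $am\le2sq$, and let $\alpha=1/1152$.

**Cases where plug-in suffices.** The target is a maximum over matchings with at most $a$ pairs, so it is $2\sqrt a$-Lipschitz for $|\cdot|_{(a)}$. By Lemma D.1, the plug-in error is at most
$$C\sqrt{\frac{sq}n}\sqrt{\frac am\log\frac{em}a+\frac km}.$$
This suffices if $k/m$ exceeds a small constant, or if $a/m\le(k/m)^\alpha$.

In the remaining case, $\sqrt{sq}\gtrsim m(k/m)^{\alpha/2}$. Lemma D.1 estimates $\sum_{j\le s}x_j$ within $C\sqrt{sk/n}$. It is thus enough to estimate $F(x)$, at level $k+1$, within
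$$\frac C{\sqrt n}\Big(\sqrt{\frac{sq}{\log(m/k)}}+m(k/m)^\alpha\Big).\tag{C.2}$$

**Centering.** On half of the data, Lemma D.1 estimates $x$ within $C\sqrt{m/n}$ at level $4m$. After rounding to $n^{-1/2}\mathbb Z^m$, there are at most $e^{Cm}$ accurate values. By Lemma 5.1, we may treat such a value $x_0$ as fixed, at the cost of multiplying $k$ by a constant.

Divide the other half into $m$ blocks of size $n'\asymp n/m$, with means $\bar Z_i$. For a small constant $c$, the vectors $W_i=c\sqrt{n'}(\bar Z_i-x_0)$ satisfy $\mathbb EWW^\top\preceq I$. With $z=c\sqrt{mn'}\,x_0$ and $\vartheta=\sqrt m\,\mathbb EW$,
$$F(x)=\frac{F(z+\vartheta)}{c\sqrt{mn'}}.$$

**Localization.** Shifting all coordinates by a known number, we may assume that the $s$-th largest coordinate of $z$ is zero. Put $A=\varepsilon^{-1/9}$, and let $w$ be $z$ clipped to $[-A,A]$. Let $S_0$ index the $s$ largest coordinates of $z$. Then
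$$F(z+\vartheta)-F(z)=\sum_{i\in S_0}\vartheta_i+\max\sum_{(j,i)}(z_j-z_i+\vartheta_j-\vartheta_i)_+,$$
where the maximum is over matchings with $j\notin S_0$ and $i\in S_0$. The same identity holds for $w$.

A pair affected by clipping has $z_j-z_i\le w_j-w_i\le-A$. In both identities, its term lies between $0$ and $(\vartheta_i^2+\vartheta_j^2)/A$. Hence
$$|F(z+\vartheta)-F(z)-F(w+\vartheta)+F(w)|\le m/A.$$

**Conclusion.** The vector $y=w+\vartheta$ lies in the ball of radius $2A\sqrt m$. Let $\widehat y$ minimize $\int_0^U|\widehat\varphi-\varphi_{y'}|$ over $y'$ in this ball. By Lemmas C.1 and C.2, the statistic $F(\widehat y)-F(w)+F(z)$ estimates $F(z+\vartheta)$ within
$$C\big(\sqrt{sq}/U+m\varepsilon^{1/9}\big).$$
Since $U^2\asymp\log(m/k)$ and $\varepsilon^{1/9}\asymp(k/m)^\alpha$, this proves (C.2). ∎

## Appendix D. Auxiliary results

The first lemma is standard (see [13, 5]). For every set $A$ with $1\le|A|\le s$, fix a $1/2$-net of the unit sphere of $\mathbb R^A$ with at most $5^s$ points. Let $\mathcal V(I)$ be the union of these nets over $A\subseteq I$. For $|I|\ge s$,
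$$|\mathcal V(I)|\le(5e|I|/s)^s,\qquad|y_I|_{(s)}\le2\max_{v\in\mathcal V(I)}|\langle v,y\rangle|.$$
Let $\operatorname{MOM}_k(v)$ be the median of the means of $\langle v,Z_i\rangle$ over $\lceil64k\rceil$ blocks of equal size.

**Lemma D.1.** Let $Z_1,\dots,Z_n$ be i.i.d. with mean $x\in\mathbb R^d$ and covariance at most $I$, and let $1\le k\le cn$.

1. At level $k$, the bound $|\operatorname{MOM}_k(v)-\langle v,x\rangle|\le C\sqrt{k/n}$ holds simultaneously on any fixed set of at most $e^k$ unit vectors.
2. For any $1\le s\le d$ with $s\log(ed/s)+k\le cn$, some estimator satisfies $|\widehat x-x|_{(s)}\le C\sqrt{(s\log(ed/s)+k)/n}$ at level $k$.

*Proof.* By Chebyshev's inequality, each block mean exceeds the stated error with probability at most $1/8$. By Hoeffding's inequality, more than a quarter do so with probability at most $e^{-2k}$. Outliers affect at most $k$ further blocks. A union bound proves part 1.

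For part 2, put $k'=k+s\log(5ed/s)$. Minimize $\max_v|\operatorname{MOM}_{k'}(v)-\langle v,\widehat x\rangle|$, where $v$ ranges over $\mathcal V(\{1,\dots,d\})$. ∎

The second lemma is a resilience property in the sense of [16]. Its proof uses the perceptron argument [15], which avoids a logarithm of the dimension.

**Lemma D.2.** Let $W_1,\dots,W_m$ be i.i.d. with $\mathbb EWW^\top\preceq I$ and $|W|\le B$, where $B^2\ge m$. With probability at least $3/4$,
$$\Big|\sum_{i\in I}W_i\Big|\le CB(m|I|)^{1/4}\qquad\text{for all }I\subseteq\{1,\dots,m\}.$$

*Proof.* Put $T_j=C_0Bm^{1/4}j^{-3/4}$, with $C_0$ large. Suppose that, for some unit $v$, there are $j$ vectors with $\langle W_i,v\rangle\ge T=T_j$. Let $u_1$ be one of them. As long as an unused one satisfies $\langle W_i,u_l\rangle<T|u_l|/2$, set $u_{l+1}=u_l+W_i$.

Then $|u_{l+1}|^2\le(|u_l|+T/2)^2+B^2$. Induction and projection on $v$ give
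$$lT\le|u_l|\le lT/2+B\sqrt l.$$
The process therefore stops at some $l\le4B^2/T^2\le jx/2$, where $x=\sqrt{j/m}$. At least $j/2$ unused vectors then have projection at least $T/2$ on $u_l/|u_l|$.

There are at most $(em/(jx))^{jx}\le e^{3j}$ choices for the set of used indices. Given the vectors in a fixed such set, each other vector has this large a projection, independently, with probability at most $4/T^2\le4j/(C_0^2m)$. The probability that at least $j/2$ of them do is at most $(8e/C_0^2)^{j/2}$.

For large $C_0$, we have $\sum_je^{3j}(8e/C_0^2)^{j/2}\le1/4$. Outside an event of this probability, the $j$-th largest projection is below $T_j$ for every $j$ and every direction. Summing over $j\le|I|$ proves the lemma. ∎
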